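# A short proof of the selection consistency of innovated interaction screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovated interaction screening (IIS) finds the interaction variables of a high-dimensional quadratic classifier by comparing class variances after multiplication by estimated precision matrices. We give a short proof of its selection consistency, the main screening theorem of Fan, Kong, Li and Zheng. We write the screening statistic as a minimum, so that its error is controlled by one elementary inequality. The only probabilistic tool is Bernstein's inequality. For signals of order $n^{-\kappa}$, the argument allows $\log p=o(n^{1-\kappa})$, where the original theorem needs $\log p=o(n^{1-2\kappa})$. It covers both usual meanings of the pooled variance. For one of them, exact recovery depends on an identity that the original paper treats as automatic, and we show that the conclusion can fail without it.

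## 1. Introduction

When two classes have different covariance matrices, products of features can carry information that no linear classifier uses. With $p$ features there are $p(p+1)/2$ such products, so it is useful to decide first which features take part in any of them. Fan, Kong, Li and Zheng [7] proposed IIS for this purpose. Their Theorem 1 states that thresholding $2p$ variance statistics recovers the interaction variables, even when the precision matrices are estimated and $p$ grows exponentially in a power of the sample size.

The method has two sources. Jiang and Liu [8] derived the statistic as a Gaussian log-likelihood ratio and proved a sure screening property for it. Fan, Jin and Yao [6] used the transformation by an estimated precision matrix in linear classification. Among related studies, Aoshima and Yata [1] bounded the uniform error of another marginal statistic, while Li and Liu [9] and Cai and Zhang [4] analyzed different procedures for sparse quadratic classification. We know of no proof of the IIS theorem other than the original one.

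That proof passes through an oracle statistic computed with the true precision matrices. Proposition 1 of [7] compares the oracle statistic with its population value. Lemma 1 of [7] compares the sample variances under the true and estimated transformations. Section 7.2 of [7] then carries this comparison through the three logarithms in the statistic, one at a time. The proposition and the lemma are proved in a supplement, which we have not consulted and do not use.

A small example suggests keeping the three logarithms together. For two equally likely classes with equal means and variances $e^t$ and $e^{-t}$, the population statistic is $\log\cosh t$. At $t=0$, relative errors of size $\epsilon$ in the variances move the logarithms by order $\epsilon$, but move the statistic only by order $\epsilon^2$. Writing the statistic as a minimum preserves this cancellation.

This paper makes three contributions. First, we prove the screening theorem with no intermediate result for the oracle statistic, no deviation bound for the pooled variance, and no bound on the size of the logarithms. Second, the same proof gives a smaller failure probability under weaker growth conditions. Third, we resolve an ambiguity about the pooled variance that affects the truth of the statement.

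Section 2 sets up the model and the minimum formula. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5.

## 2. Model setting and main idea

We observe $n$ independent copies of $(\mathbf z,\Delta)$, where
$$\mathbf z=\Delta\mathbf z^{(1)}+(1-\Delta)\mathbf z^{(2)}\in\mathbb R^p .$$
The label $\Delta$ is Bernoulli with a fixed parameter $\pi\in(0,1)$ and is independent of $(\mathbf z^{(1)},\mathbf z^{(2)})$. Put $\pi_1=\pi$ and $\pi_2=1-\pi$. The vector $\mathbf z^{(k)}$ has mean $\boldsymbol\mu_k$ and covariance matrix $\boldsymbol\Sigma_k=\boldsymbol\Omega_k^{-1}$, with $\boldsymbol\mu_2=\mathbf 0$.

For $\mathbf v\in\mathbb R^p$, let $m_k(\mathbf v)$ and $\sigma_k(\mathbf v)$ be the mean and standard deviation of $\mathbf v^T\mathbf z^{(k)}$. Let $\hat m_k(\mathbf v)$ and $\hat\sigma_k(\mathbf v)$ be their sample versions, computed from the $n_k$ observations in class $k$ with divisor $n_k$. Put $\hat\pi_k=n_k/n$. For $\mathbf v\ne\mathbf 0$, define
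$$D(\mathbf v)=\log\sigma^2(\mathbf v)-\sum_{k=1}^2\pi_k\log\sigma_k^2(\mathbf v),$$
where the pooled variance $\sigma^2$ is either the within-class variance or the total variance:
$$\text{(W)}\quad\sigma^2=\pi_1\sigma_1^2+\pi_2\sigma_2^2,\qquad\qquad\text{(T)}\quad\sigma^2=\pi_1\sigma_1^2+\pi_2\sigma_2^2+\pi_1\pi_2(m_1-m_2)^2 .$$
We fix either convention and keep it throughout. The statistic $\widehat D(\mathbf v)$ is given by the same formulas with $\hat\pi_k,\hat m_k,\hat\sigma_k$.

Let $\widehat{\boldsymbol\Omega}_\ell$ estimate $\boldsymbol\Omega_\ell$ for $\ell=1,2$, and let $\mathbf e_j$ be the $j$th coordinate vector. Write
$$D_{\ell j}=D(\boldsymbol\Omega_\ell\mathbf e_j),\qquad\widehat D_{\ell j}=\widehat D(\widehat{\boldsymbol\Omega}_\ell\mathbf e_j).$$
The target sets and their IIS estimates at threshold $\omega_n$ are
$$\mathcal A_\ell=\{j:\sigma_1(\boldsymbol\Omega_\ell\mathbf e_j)\ne\sigma_2(\boldsymbol\Omega_\ell\mathbf e_j)\},\qquad\widehat{\mathcal A}_\ell=\{j:\widehat D_{\ell j}>\omega_n\}.$$
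These targets are of interest because $\mathcal A_1\cup\mathcal A_2$ indexes the nonzero rows of $\boldsymbol\Omega_2-\boldsymbol\Omega_1$, that is, the interaction variables of the Gaussian Bayes rule [7, Section 2]. Our proofs do not need this fact.

Our starting point is a formula for $D$. Let $\mathcal U=\mathbb R^2$ under (W), and let $\mathcal U=\{(u_1,u_2):u_1=u_2\}$ under (T). In both cases,
$$\sigma^2=\min_{\mathbf u\in\mathcal U}\sum_{k=1}^2\pi_k\{\sigma_k^2+(m_k-u_k)^2\}.$$
Since $\log\sigma^2=\min_{s>0}(\sigma^2/s^2-1+2\log s)$, it follows that
$$D=\min_{\mathbf u\in\mathcal U,\ s>0}\ \sum_{k=1}^2\pi_k\,g\Big(\frac{m_k-u_k}{s},\frac{\sigma_k}{s}\Big),\qquad g(x,y)=x^2+y^2-1-2\log y.\tag{1}$$
The same identity holds for $\widehat D$, with the minimum taken over the same set. The pooled variance no longer appears, and each summand involves only one class. It will therefore suffice to perturb $g$.

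Identity (1) is not new. The function $g(x,y)$ is twice the Kullback–Leibler divergence of $N(x,y^2)$ from $N(0,1)$. Formula (1) is an instance of the representation of a Jensen gap as a minimal average Bregman divergence [2]; see [10] for the Gaussian case. It also reflects the likelihood ratio origin of the statistic, for which see [3] under (W) and [8] under (T). The fact that a change of weights affects a Jensen gap only multiplicatively appears in Dragomir [5].

## 3. Sampling property of the screening statistics

### 3.1. Technical assumptions

The conditions are taken from [7]. Constants do not depend on $n$ or $p$.

**Condition 1** (Tails). There are constants $a,b>0$ such that $P(|\mathbf v^T\mathbf z^{(k)}|>t)\le a\exp(-bt^2)$ for $k=1,2$, all unit vectors $\mathbf v$ and all $t>0$.

**Condition 2** (Eigenvalues). The eigenvalues of $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ lie in $[\tau_1,\tau_{2,p}]$, where $\tau_1>0$ is a constant.

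**Condition 3** (Signal strength). There are constants $c,\kappa>0$ such that $D_{\ell j}\ge3cn^{-\kappa}$ for $\ell=1,2$ and all $j\in\mathcal A_\ell$.

**Condition 4** (Sparsity). Each row of $\boldsymbol\Omega_1$ and $\boldsymbol\Omega_2$ has at most $K_p$ nonzero entries.

In discussing Condition 3, the authors of [7] also assert that
$$D_{\ell j}=0\qquad\text{for all }j\notin\mathcal A_\ell .\tag{2}$$
Under (W), this is immediate from the definitions. Under (T), an index $j\notin\mathcal A_\ell$ has
$$D_{\ell j}=\log\Big\{1+\pi_1\pi_2\frac{(\boldsymbol\Omega_\ell\boldsymbol\mu_1)_j^2}{\sigma_1^2(\boldsymbol\Omega_\ell\mathbf e_j)}\Big\},$$
so (2) holds exactly when $\boldsymbol\Omega_\ell\boldsymbol\mu_1$ is supported in $\mathcal A_\ell$. In [7], the word "pooled" and assertion (2) suggest (W), while the wording of Condition 3 and the reference to [8] suggest (T). This is why we treat both.

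### 3.2. A relative deviation bound

The following result applies to true and estimated precision matrices alike. The estimates may depend on the sample in any way.

**Proposition 1.** *Assume Conditions 1 and 2, and fix $c>0$ and $0<\kappa<1$. Suppose that $\log p=o(n^{1-\kappa})$ and that*
$$\max_{\ell,j}\|(\widehat{\boldsymbol\Omega}_\ell-\boldsymbol\Omega_\ell)\mathbf e_j\|_1\le\eta_n$$
*for a nonrandom sequence with $\tau_{2,p}\eta_n=o(n^{-\kappa/2})$. Then there is a constant $C>0$ such that, for all large $n$, with probability at least $1-\exp(-Cn^{1-\kappa})$,*
$$|\widehat D_{\ell j}-D_{\ell j}|\le\tfrac14\big(D_{\ell j}+cn^{-\kappa}\big)\qquad\text{for }\ell=1,2\text{ and }1\le j\le p.\tag{3}$$

### 3.3. Selection consistency with estimated precision matrices

**Definition 1** (Acceptable estimator [6, 7]). We call $\widehat{\boldsymbol\Omega}_\ell$ acceptable if it is symmetric, has at most $K_p'$ nonzero entries in each row, and differs from $\boldsymbol\Omega_\ell$ in each entry by at most $C_1K_p^2\sqrt{(\log p)/n}$, where $C_1$ is a constant.

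As in [7], let $\tilde\tau_{1,p}=\min\{\pi\tau_{2,p}^{-1}+(1-\pi)\tau_1\tau_{2,p}^{-2},1\}$ and, for a constant $\tilde C_1>0$,
$$T_{n,p}=\tilde C_1\tilde\tau_{1,p}^{-1}\tau_{2,p}(K_p+K_p')K_p^3\sqrt{\frac{\log p}{n}}\ \max\Big\{(K_p+K_p')K_p\sqrt{\frac{\log p}{n}},\,1\Big\}.$$

**Theorem 1.** *Assume Conditions 1–4, and let $\log p=O(n^\gamma)$ with $\gamma>0$ and $\gamma+2\kappa<1$. Suppose that both estimators are acceptable and that $T_{n,p}=o(n^{-\kappa})$. Then there is a constant $C>0$ such that, for all large $n$, with probability at least $1-\exp(-Cn^{1-\kappa})$,*
$$\mathcal A_\ell\subset\widehat{\mathcal A}_\ell\subset\{j:D_{\ell j}>0\}\tag{4}$$
*for $\ell=1,2$ and every $\omega_n\in(cn^{-\kappa}+T_{n,p},\,2cn^{-\kappa}-T_{n,p})$. In particular, on this event*
$$\widehat{\mathcal A}_1=\mathcal A_1\quad\text{and}\quad\widehat{\mathcal A}_2=\mathcal A_2$$
*under (W), and also under (T) whenever (2) holds.*

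The last conclusion is that of Theorem 1 in [7], with the same range of thresholds. The probability given there is $1-\exp(-Cn^{1-2\kappa}/L_p)$, where $L_p=\tilde\tau_{1,p}^{-2}+\log^2\tilde\tau_{2,p}$ and $\tilde\tau_{2,p}$ is an upper bound for the transformed variances. Since $L_p\ge1$, our bound implies theirs. Three further hypotheses of [7] are not needed: that $L_p=o(n^{1-2\kappa-\gamma})$, a separate bound on the entries of $\boldsymbol\Omega_\ell$, and independence of the estimators from the test data.

Under (T), assertion (2) cannot simply be dropped. Take $\pi=1/2$, $p=n$, $\kappa=\gamma=1/4$, $\widehat{\boldsymbol\Omega}_\ell=\boldsymbol\Omega_\ell$ and
$$\mathbf z^{(1)}\sim N(\mathbf e_1,I_p),\qquad\mathbf z^{(2)}\sim N(\mathbf 0,I_p).$$
All the numbered conditions and growth assumptions of [7] hold, and $\mathcal A_1$ is empty. But $\widehat D_{11}\to\log(5/4)$ in probability, so $1\in\widehat{\mathcal A}_1$ with probability tending to one. Thus the published statement is false if it is read with (T) and without (2). What remains true in that case is (4): no target is missed, and every additional index lies in the support of $\boldsymbol\Omega_\ell\boldsymbol\mu_1$.

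Nor can one use (W) for the statistic and (T) for Condition 3. In the same example, change $\boldsymbol\Sigma_2$ to $I_p+n^{-1}\mathbf e_1\mathbf e_1^T$. Then $1\in\mathcal A_1$, and Condition 3 holds under (T). Under (W), however, $D_{11}=O(n^{-2})$, and (3) shows that this index is missed.

## 4. Discussion

The deduction of (4) uses only Condition 3 and (3). The conclusions of Theorem 1 therefore hold under Condition 3 and the weaker hypotheses of Proposition 1, for every threshold in $[cn^{-\kappa}/4,\,2cn^{-\kappa})$. Taking $\eta_n=0$ gives the corresponding result for known precision matrices.

The choice of divisors is immaterial. Using $n_k-1$ within classes, and $n-2$ or $n-1$ for the pooled variance, shifts all the statistics by a common $O(1/n)$ on the event used below. Halving $\epsilon$ in Section 5.2 absorbs this shift.

Condition 1 with fixed $a,b$ forces the largest eigenvalues to be bounded, but the argument does not rely on this. It needs only uniformly sub-Gaussian standardized projections and a bound $M^2$ on the second moments of the coordinates, with $M\tau_{2,p}\eta_n=o(n^{-\kappa/2})$. For arbitrary Gaussian classes, one can take $M^2=\tau_{2,p}+\|\boldsymbol\mu_1\|_\infty^2$. Under (W) one can take $M^2=\tau_{2,p}$, since shifting a class does not change the function $\widehat D$. Because $\tilde\tau_{1,p}^{-1}\ge\max\{\tau_{2,p},1\}$, the assumption $T_{n,p}=o(n^{-\kappa})$ then still suffices under (W), and also under (T) if $\|\boldsymbol\mu_1\|_\infty=O(\tau_{2,p})$.

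We have not reproved Theorems 2 and 3 of [7], which concern the subsequent penalized logistic regression. They use the screening step only through the conclusion of Theorem 1.

## 5. Proofs of main results

We use one outside result, Bernstein's inequality, in the following form [11, Section 2.7 and Corollary 2.8.3]. If $U_1,\dots,U_N$ are i.i.d. with average $\bar U$, and $P(|U_1|>x)\le Ae^{-x/A}$ for all $x>0$, then
$$P(|\bar U-EU_1|>t)\le2\exp(-C_ANt^2)\qquad\text{for }0<t\le1,\tag{5}$$
where $C_A>0$ depends only on $A$.

Put $M=\sqrt{a/b}$. Integrating the tail bound in Condition 1 gives $E(\mathbf v^T\mathbf z^{(k)})^2\le M^2$ for unit vectors $\mathbf v$. Hence $|m_k(\mathbf v)|\le M$ and $\sigma_k(\mathbf v)\le M$ for such vectors.

### 5.1. Lemmas

The first lemma is deterministic. The second is the usual concentration of a sample mean and variance.

**Lemma 1.** *Let $\mathbf v\ne\mathbf 0$, $\hat{\mathbf v}\in\mathbb R^p$ and $0<\epsilon\le1/60$. Suppose that, for $k=1,2$,*
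$$|\hat\pi_k-\pi_k|\le\epsilon\pi_k,\qquad|\hat m_k(\hat{\mathbf v})-m_k(\mathbf v)|\le\epsilon\sigma_k(\mathbf v),\qquad|\hat\sigma_k(\hat{\mathbf v})-\sigma_k(\mathbf v)|\le\epsilon\sigma_k(\mathbf v).\tag{6}$$
*Then $|\widehat D(\hat{\mathbf v})-D(\mathbf v)|\le D(\mathbf v)/4+100\epsilon^2$.*

*Proof.* By (6), the sample proportions and variances are positive, so $\widehat D(\hat{\mathbf v})$ is defined. Fix $\mathbf u$, $s$ and $k$ in (1), and let $g_k=g(x,y)$ be the value of $g$ in the $k$th summand. By (6), its sample counterpart is $\hat g_k=g(x+dy,(1+h)y)$ with $|d|,|h|\le\epsilon$. Expanding,
$$\hat g_k-g_k=2dxy+2h(y^2-1)+(d^2+h^2)y^2+2\{h-\log(1+h)\}.$$
Since $\log y\le y-1$, we have $g_k\ge x^2+(y-1)^2$. Thus $|x|$ and $|y-1|$ are at most $r=\sqrt{g_k}$. Also $0\le h-\log(1+h)\le h^2$. Therefore
$$\begin{aligned}|\hat g_k-g_k|&\le2\epsilon r(1+r)+2\epsilon r(2+r)+2\epsilon^2(1+r)^2+2\epsilon^2\\&\le6\epsilon r+6\epsilon r^2+6\epsilon^2\ \le\ g_k/5+96\epsilon^2,\end{aligned}$$
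where the last step uses $6\epsilon r\le r^2/10+90\epsilon^2$ and $6\epsilon\le1/10$. Including the weights gives
$$|\hat\pi_k\hat g_k-\pi_kg_k|\le\pi_k\{(1+\epsilon)|\hat g_k-g_k|+\epsilon g_k\}\le\pi_k(g_k/4+100\epsilon^2).$$
Summing over $k$, we obtain
$$\tfrac34\sum_k\pi_kg_k-100\epsilon^2\le\sum_k\hat\pi_k\hat g_k\le\tfrac54\sum_k\pi_kg_k+100\epsilon^2$$
for every $(\mathbf u,s)$. Taking the minimum of each of the three expressions proves the lemma. $\square$

**Lemma 2.** *Under Conditions 1 and 2, there is a constant $C_0>0$ such that, for each fixed $\mathbf v\ne\mathbf 0$ and $0<\epsilon\le1/2$, the inequalities (6) hold with $\hat{\mathbf v}=\mathbf v$ for both classes with probability at least $1-12\exp(-C_0n\epsilon^2)$.*

*Proof.* By scaling, take $\|\mathbf v\|_2=1$. Fix $k$, and let $\xi=(\mathbf v^T\mathbf z^{(k)}-m_k)/\sigma_k$. Then $E\xi=0$, $E\xi^2=1$ and $|\xi|\le\tau_1^{-1/2}(|\mathbf v^T\mathbf z^{(k)}|+M)$. So $\xi$ and $\xi^2$ satisfy the tail hypothesis of (5), with $A$ depending only on $a,b,\tau_1$.

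Apply (5) to the class indicators to get $|\hat\pi_k-\pi_k|\le\epsilon\pi_k$, and hence $n_k\ge n\pi_k/2$. Conditionally on such labels, apply (5) within class $k$ to get $|\bar\xi|\le\epsilon/2$ and $|\overline{\xi^2}-1|\le\epsilon/2$. Then $|\hat m_k-m_k|=\sigma_k|\bar\xi|\le\epsilon\sigma_k$, and
$$|\hat\sigma_k/\sigma_k-1|\le|\hat\sigma_k^2/\sigma_k^2-1|=|\overline{\xi^2}-1-\bar\xi^{\,2}|\le\epsilon .$$
The two classes require six applications of (5), each failing with probability at most $2\exp(-C_0n\epsilon^2)$. $\square$

### 5.2. Proof of Proposition 1

Let $\epsilon=\sqrt c\,n^{-\kappa/2}/20$, so that $100\epsilon^2=cn^{-\kappa}/4$, and take $n$ large enough that $\epsilon\le1/60$. Apply Lemma 2, with $\epsilon/2$ in place of $\epsilon$, to the $3p$ columns of $I_p$, $\boldsymbol\Omega_1$ and $\boldsymbol\Omega_2$. Since $\log p=o(n^{1-\kappa})$, for large $n$ all the resulting inequalities hold with probability at least
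$$1-36p\exp(-C_0n\epsilon^2/4)\ge1-\exp(-Cn^{1-\kappa}).$$

We work on this event. The map $\hat m_k$ is linear and the map $\hat\sigma_k$ is a seminorm. Both have absolute value at most $2M$ at every coordinate vector. By the triangle inequality, both are $2M$-Lipschitz on $\mathbb R^p$ with respect to $\|\cdot\|_1$.

Now let $\mathbf v=\boldsymbol\Omega_\ell\mathbf e_j$ and $\hat{\mathbf v}=\widehat{\boldsymbol\Omega}_\ell\mathbf e_j$. Replacing $\mathbf v$ by $\hat{\mathbf v}$ changes $\hat m_k$ and $\hat\sigma_k$ by at most $2M\eta_n$. Condition 2 gives
$$\sigma_k(\mathbf v)\ge\sqrt{\tau_1}\,\|\mathbf v\|_2\ge\sqrt{\tau_1}/\tau_{2,p}.$$
Since $\tau_{2,p}\eta_n=o(\epsilon)$, we have $2M\eta_n\le(\epsilon/2)\sigma_k(\mathbf v)$ for large $n$, uniformly in $k,\ell,j$. Hence (6) holds for the pair $(\mathbf v,\hat{\mathbf v})$, and Lemma 1 gives (3). $\square$

### 5.3. Proof of Theorem 1

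Each column of $\widehat{\boldsymbol\Omega}_\ell-\boldsymbol\Omega_\ell$ has at most $K_p+K_p'$ nonzero entries, so we may take
$$\eta_n=C_1(K_p+K_p')K_p^2\sqrt{(\log p)/n}.$$
As $\tilde\tau_{1,p}\le1\le K_p$, we have $\tau_{2,p}\eta_n\le(C_1/\tilde C_1)T_{n,p}=o(n^{-\kappa})$. Also $\kappa<1$ and $\log p=o(n^{1-\kappa})$, so Proposition 1 applies. On its event, (3) and Condition 3 give
$$\widehat D_{\ell j}\ge\tfrac34D_{\ell j}-\tfrac14cn^{-\kappa}\ge2cn^{-\kappa}>\omega_n\qquad\text{if }j\in\mathcal A_\ell,$$
and
$$\widehat D_{\ell j}\le\tfrac14cn^{-\kappa}\le\omega_n\qquad\text{if }D_{\ell j}=0 .$$
Since $D_{\ell j}\ge0$ by (1), this proves (4). When (2) holds, as it always does under (W), the two outer sets in (4) coincide, and so $\widehat{\mathcal A}_\ell=\mathcal A_\ell$. $\square$

## References

[1] Aoshima, M. and Yata, K. (2015). High-dimensional quadratic classifiers in non-sparse settings. arXiv:1503.04549.

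[2] Banerjee, A., Merugu, S., Dhillon, I. S. and Ghosh, J. (2005). Clustering with Bregman divergences. *J. Mach. Learn. Res.* **6** 1705–1749.

[3] Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. *Proc. Roy. Soc. London Ser. A* **160** 268–282.

[4] Cai, T. T. and Zhang, L. (2019). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. arXiv:1912.02872.

[5] Dragomir, S. S. (2006). Bounds for the normalised Jensen functional. *Bull. Austral. Math. Soc.* **74** 471–478.

[6] Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41** 2537–2571.

[7] Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Ann. Statist.* **43** 1243–1272.

[8] Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42** 1751–1786.

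[9] Li, Y. and Liu, J. S. (2016). Robust variable and interaction selection for logistic regression and multiple index models. arXiv:1611.08649.

[10] Nielsen, F. and Nock, R. (2008). The entropic centers of multivariate normal distributions. In *European Workshop on Computational Geometry*.

[11] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press, Cambridge.
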